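\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\GAP}{\mathrm{GAP}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\tp}{^{\intercal}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{One Direction Suffices: A Rank-One Proof of Personalization Collapse
in Latent Similarity Gaussian Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A Latent Similarity Gaussian Process (LSGP) personalizes risk forecasts through latent
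patient codes. Yacoby et al.\ proved that mean-field inference penalizes this
personalization: the gap between the structured and mean-field bounds is zero exactly
when the kernel ignores the codes. Their proof solves both variational problems and
identifies the gap with a Bregman information. We give: (1) a rank-one covariance update
that improves every Gaussian mean-field bound by an explicit scalar Jensen gap; (2) a
resulting proof of the full collapse theorem that solves neither variational problem and
uses a single direction in the space of inducing values; and (3) a separate short proof
of the Bregman formula, on which the collapse theorem no longer depends.
\end{abstract}

\section{Introduction}\label{sec:intro}

Latent Similarity Gaussian Processes (LSGPs) were introduced by Yacoby et
al.~\cite{yacoby} for suicide-risk forecasting. Each patient receives a latent code, and
a kernel on the codes places the model somewhere between \emph{nomothetic} (one function
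for everyone) and \emph{idiographic} (an independent function per patient). Their main
theorem, on \emph{personalization collapse}, concerns the cost of treating the inducing
values as independent of the codes during inference. It says that this cost, the
\emph{coupling gap}, is zero for nomothetic kernels and positive for all others.

\textbf{The existing proof computes the gap exactly.}
It finds the best structured posterior and the best mean-field posterior, writes the
difference between their bounds as an expected KL divergence, and converts this into a
Bregman information of Gaussian natural parameters. The equality case for Bregman
information then yields a family of equations for the kernel.

\textbf{One better posterior is enough to show that the gap is positive.}
Start from any Gaussian mean-field posterior and let its variance in one direction depend
on the codes. This can be done so that the expected quadratic part of the bound stays the
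same, while the entropy rises by $\frac12(\log\E a-\E\log a)$, where $a$ is the precision
in that direction. A zero gap therefore makes the scalar $a$ constant. For a well-chosen
direction, this already forces the kernel to be nomothetic.

\textbf{Contributions.} We turn this observation into a complete proof.

\textbf{(A) A Rank-One Lower Bound on the Gap.}
Prop.~\ref{prop:rankone} follows from one trace, one determinant, and the concavity of
the logarithm.

\textbf{(B) A Direct Proof of Personalization Collapse.}
Thm.~\ref{thm:collapse} is \cite[Thm.~2]{yacoby}, with the same hypotheses and
conclusions. We prove it by applying Prop.~\ref{prop:rankone} once, at an inducing point
of extremal amplitude.

\textbf{(C) A Short Proof of the Exact Formula.}
Thm.~\ref{thm:gap} is \cite[Thm.~1]{yacoby}. We do not need it for (B), but we reprove it
so that both of the original theorems are covered.

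\textbf{Impact Relative to Related Work.}
The model and both theorems are due to \cite{yacoby}, which contains the only earlier
proof that we know of. We keep two of its devices: passing from almost every code to every
code by continuity, and giving all patients the same code. What we add is the rank-one
update and the extremal choice of direction. Apx.~\ref{apx:related} compares the two
arguments and discusses similar gaps in other models.

\section{MODEL CLASS}\label{sec:model}

This section and the next recall the setting of \cite[Secs.~2--3]{yacoby}. The
hyperparameters are fixed throughout, and we omit them from the notation.

\textbf{Notation.}
Observation $i\in\{1,\dots,I\}$ has features $x_i$ and label $y_i\in\{0,1\}$, and belongs
to patient $n_i\in\{1,\dots,N\}$. Patient $n$ has code $z_n\in\R^{D_z}$. We write
$Z=(z_1,\dots,z_N)$ and $\hat x_i=(x_i,z_{n_i})$.

\textbf{Model.}
The codes have a standard Gaussian prior $p(Z)$. The logit $f_i$ is the value at
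$\hat x_i$ of a Gaussian process with kernel $K$ and a mean function $m_0(x)$ that does
not involve the code. The label $y_i$ equals $1$ with probability
$\mathrm{sigmoid}(f_i)$.

\begin{definition}[{\cite[Def.~1]{yacoby}}]\label{def:kernel}
A \emph{Similarity Kernel} has the form
\[
K\big((x,z),(x',z')\big)=K^x(x,x')\,\sigma(z)\,\sigma(z')\,\zeta(z,z'),
\qquad
\zeta(z,z')=\rho\big(S(\varphi(z)-\varphi(z'))\big),
\]
where:
\begin{enumerate}[nosep,label=(\alph*),font=\bfseries]
\item $K^x$ is a nonzero kernel, and the \emph{amplitude} $\sigma$ is positive and
continuous;
\item $\rho:\R^{D_z}\to[0,1]$ is continuous and positive-definite, and $\rho(v)=1$ exactly
when $v=0$;
\item $S=\diag(S_1,\dots,S_{D_z})$ has non-negative entries; and
\item $\varphi:\R^{D_z}\to\R^{D_z}$ is a continuous injection preserving the
coordinatewise order.
\end{enumerate}
\end{definition}

\textbf{Similarity Channels.}
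Two patients are compared through
\[
A^{\mathrm{trend}}_{nn'}=\zeta(z_n,z_{n'}),
\qquad
A^{\mathrm{amp}}_{nn'}=\frac{\min(\sigma(z_n),\sigma(z_{n'}))}{\max(\sigma(z_n),\sigma(z_{n'}))}.
\]
The kernel is \emph{nomothetic} when $S=0$ and $\sigma$ is constant.

\section{APPROXIMATE INFERENCE}\label{sec:inference}

\textbf{Inducing Points.}
Fix locations $w_m=(w^x_m,w^z_m)$, $m=1,\dots,M$, whose Gram matrix
$K_W=[K(w_m,w_{m'})]$ is nonsingular. The inducing values have prior $p(U)=\cN(0,K_W)$.
Given $U$ and $Z$, the logit $f_i$ is Gaussian with mean $m_0(x_i)+\psi_iU$, where
\begin{equation}\label{eq:psi}
\psi_i=\big[K(\hat x_i,w_1),\dots,K(\hat x_i,w_M)\big]\,K_W^{-1},
\end{equation}
and with variance $v_i=K(\hat x_i,\hat x_i)-\psi_iK_W\psi_i\tp$. Both $\psi_i$ and $v_i$
are functions of $Z$.

\textbf{The P\'olya-Gamma Bound.}
P\'olya-Gamma augmentation \cite{polson,wenzel} attaches a variable $\omega_i>0$ to each
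observation. Under the variational factors $q(Z)$, $q(U\mid Z)$ and $q(\omega_i\mid Z)$,
the objective is
\begin{equation}\label{eq:elbo}
\begin{split}
\cL={}&\sum_i\E_q\Big[\big(y_i-\tfrac12\big)f_i-\tfrac12\omega_if_i^2-\log2\Big]
-\E\,\KL\big[q(U\mid Z)\,\|\,p(U)\big]\\
&-\sum_i\E\,\KL\big[q(\omega_i\mid Z)\,\|\,\mathrm{PG}(1,0)\big]
-\KL\big[q(Z)\,\|\,p(Z)\big].
\end{split}
\end{equation}
Here $\E_q$ averages over all variables, and a plain $\E$ always averages over
$Z\sim q(Z)$. We write $\bar\omega_i(Z)\in(0,\infty)$ for the mean of $q(\omega_i\mid Z)$.

\textbf{The Bound in Terms of Moments.}
For $q(U\mid Z)=\cN(\mu(Z),V(Z))$, direct substitution (Apx.~\ref{apx:bound}) gives
\begin{align}
\cL&=\mathrm{const}+\E\,G\big(\mu(Z),V(Z);\eta(Z)\big),\label{eq:reduced}\\
G(\mu,V;h,P)&:=h\tp\mu-\tfrac12\mu\tp P\mu-\tfrac12\tr(PV)+\tfrac12\log\det V+\tfrac M2,
\label{eq:G}
\end{align}
where the constant does not involve the $U$-factor and $\eta(Z)=(h(Z),P(Z))$ is given by
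\begin{equation}\label{eq:eta}
h(Z)=\sum_i\big(y_i-\tfrac12-\bar\omega_i\,m_0(x_i)\big)\psi_i\tp,
\qquad
P(Z)=K_W^{-1}+\sum_i\bar\omega_i\,\psi_i\tp\psi_i\succ0 .
\end{equation}
These are the natural parameters of \cite{yacoby}, and the log-partition function used
there is $\cA(h,P)=\frac12h\tp P^{-1}h-\frac12\log\det P$.

\section{PERSONALIZATION COLLAPSE}\label{sec:collapse}

Mean-field inference requires $q(U\mid Z)$ to be a single distribution $q(U)$. The
coupling gap is
\[
\GAP:=\max_{q(U\mid Z)}\cL-\max_{q(U)}\cL\;\ge\;0,
\]
with the common constant in Eq.~\ref{eq:reduced} cancelled.

\textbf{Standing Assumptions.}
As in \cite[Thm.~1]{yacoby}, we assume that $q(Z)$ and the $q(\omega_i\mid Z)$ are the same
in both maximizations; that $\E\|\eta(Z)\|<\infty$ and $\E\,\cA(\eta(Z))<\infty$; and that
both families of $U$-factors are rich enough to attain the respective optima. We work
with full-covariance Gaussians, which loses nothing (Apx.~\ref{apx:bound}).

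\textbf{Bounding the Gap Along One Direction.}
The first result places no condition on the form of the kernel.

\begin{proposition}[Proof in Apx.~\ref{apx:rankone}]\label{prop:rankone}
\textbf{Suppose} the standing assumptions hold. Let $u\in\R^M$ be nonzero, and put
$a(Z)=u\tp P(Z)u$. \textbf{Then}
\begin{equation}\label{eq:lower}
\GAP\;\ge\;\tfrac12\big(\log\E\,a(Z)-\E\log a(Z)\big).
\end{equation}
In particular, $\GAP=0$ implies that $a(Z)$ is almost surely constant.
\end{proposition}

\textbf{One Direction Detects Any Personalization.}
Following \cite{yacoby}, we say that inducing point $m$ is \emph{live} when
$K^x(x_i,w^x_m)\ne0$ for at least one $i$.

\begin{theorem}[{\cite[Thm.~2]{yacoby}}; Proof in Apx.~\ref{apx:collapse}]\label{thm:collapse}
\textbf{Suppose}, in addition to the standing assumptions, that:
\begin{enumerate}[nosep,label=(\roman*),font=\bfseries]
\item The inducing locations are fixed, with $K_W$ nonsingular;
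\item Every nonempty open subset of $\R^{ND_z}$ has positive probability under $q(Z)$;
\item The factors $q(\omega_i\mid Z)$, and hence the means $\bar\omega_i$, do not depend
on $Z$;
\item $K$ is as in Def.~\ref{def:kernel}; and
\item For every coordinate $d$, the numbers $\varphi(w^z_m)_d$ with $m$ live take at least
two values.
\end{enumerate}
\textbf{Then}:
\begin{enumerate}[nosep,label=(\alph*),font=\bfseries]
\item $\GAP=0$ \textbf{if and only if} the kernel is nomothetic.
\item In that case, every entry of $A^{\mathrm{trend}}$ and $A^{\mathrm{amp}}$ is $1$, for
every choice of codes.
\end{enumerate}
\end{theorem}

The proof takes $u$ to be the column of $K_W$ belonging to a live point of largest
amplitude. It shows that, for this $u$, the right side of Eq.~\ref{eq:lower} is positive
for every non-nomothetic kernel. The corresponding $a(Z)$ can be evaluated without
inverting any matrix (Eq.~\ref{eq:a}).

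\textbf{Recovering the Exact Value of the Gap.}
The \emph{Bregman information} \cite{banerjee} of $\eta(Z)$ is
$I_{\cA}(\eta(Z))=\min_r\E\,B_{\cA}(\eta(Z),r)$, where
$B_{\cA}(\nu,r)=\cA(\nu)-\cA(r)-\langle\nabla\cA(r),\nu-r\rangle$.

\begin{theorem}[{\cite[Thm.~1]{yacoby}}; Proof in Apx.~\ref{apx:gap}]\label{thm:gap}
\textbf{Suppose} the standing assumptions hold. \textbf{Then}:
\begin{enumerate}[nosep,label=(\alph*),font=\bfseries]
\item $\GAP=\E\,\cA(\eta(Z))-\cA(\E\,\eta(Z))=I_{\cA}(\eta(Z))$.
\item This quantity is zero \textbf{if and only if} $\eta(Z)$ is almost surely constant.
\end{enumerate}
\end{theorem}

\section{LIMITATIONS \& FUTURE WORK}\label{sec:future}

Our aim was a simpler proof of a known theorem, and we inherit the scope of that theorem.

\textbf{Code-Dependent Auxiliary Factors.}
Prop.~\ref{prop:rankone} and Thm.~\ref{thm:gap} allow $\bar\omega_i$ to vary with $Z$,
whereas Thm.~\ref{thm:collapse} does not. We have not determined whether its conclusion
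holds for the optimized code-dependent factors used in the experiments of \cite{yacoby}.

\textbf{From a Penalty to a Collapsed Fit.}
A positive gap is a penalty in the objective, and a better fit to the data may outweigh
it. Eq.~\ref{eq:lower} gives an explicit lower bound on that penalty, which may help to
decide when training ends at a nomothetic model.

\subsection*{AI use statement}
The arguments and text of this paper were produced by an AI system. The proofs have not
been checked in a proof assistant.

\clearpage
\appendix
\begin{center}{\Large\bfseries APPENDIX}\end{center}

\section{RELATED WORK}\label{apx:related}

\textbf{The Original Proof of Personalization Collapse.}
Starting from the same objective, the argument in \cite[Apxs.~D.3, E.1, E.2]{yacoby} has
six stages:
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item Derive the optimal $q(U\mid Z)$ by functional differentiation and completing the
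square.
\item Show that the normalized geometric mean of these conditionals is Gaussian.
\item Decompose an expected KL divergence around that mean to find the optimal $q(U)$.
\item Convert the remaining KL divergence into a Bregman divergence, using the fact that
$\nabla\cA$ gives the expected sufficient statistics.
\item Apply the equality case for Bregman information, which rests on the strict convexity
of $\cA$, to conclude that $\eta(Z)$ is constant.
\item Extract one kernel equation for each live point, and combine these equations in
pairs using the symmetry of $\zeta$.
\end{enumerate}
Our proof of Thm.~\ref{thm:collapse} replaces stages 1--5 by the evaluation of the bound
at one explicit covariance (Eq.~\ref{eq:update}). It computes no optimizer, and the only
strict convexity it needs is that of $-\log$. Our scalar $a(Z)$ is, up to an additive
constant, one of the Gram-matrix entries examined in stage 6, and we extract a kernel
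equation from it as is done there. The extremal choice makes this one equation
sufficient.

\textbf{Mean-Field Gaps in Other Models.}
Turner and Sahani~\cite{turner} study how a parameter-dependent variational gap biases
learning. The geometric-mean optimizer and the expected-KL form of the gap appear in the
conditioning gap of Bayer et al.~\cite{bayer}. For variational autoencoders with mixture
priors, Taccogna et al.~\cite[Prop.~3]{taccogna} bound a similar gap below in terms of
total variation, and deduce that a zero gap forces constant cluster probabilities.
Posteriors that couple latent variables to a Gaussian process are developed in
\cite{ialongo,tretiakov}.

\textbf{Origins of the Tools.}
Rank-one changes to a variational covariance are a known computational
device~\cite{khan}, and rescaling the conditional covariance of $f$ given $U$ is known to
tighten sparse bounds~\cite{titsias,bui}. Our proof of Thm.~\ref{thm:gap} derives and then
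uses the Gaussian case of the classical variational formula for a log-partition
function~\cite{wainwright}. The fact that mean-field updates average natural parameters is
also standard, and is used in \cite{yacoby}.

\section{THEORY FOR APPROXIMATE INFERENCE}\label{apx:bound}

\textbf{Derivation of Eq.~\ref{eq:reduced}.}
Fix $Z$ and let $U\sim\cN(\mu,V)$. The logit $f_i$ has mean $m_0(x_i)+\psi_i\mu$ and
variance $v_i+\psi_iV\psi_i\tp$, and it is independent of $\omega_i$. The first line of
Eq.~\ref{eq:elbo} is thus the average over $Z$ of
\begin{multline*}
\sum_i\Big[\big(y_i-\tfrac12\big)\big(m_0(x_i)+\psi_i\mu\big)
-\tfrac12\bar\omega_i\big((m_0(x_i)+\psi_i\mu)^2+v_i+\psi_iV\psi_i\tp\big)-\log2\Big]\\
-\tfrac12\Big[\mu\tp K_W^{-1}\mu+\tr(K_W^{-1}V)-M+\log\det K_W-\log\det V\Big].
\end{multline*}
Collecting the terms in $\mu$ and $V$ gives Eqs.~\ref{eq:reduced}--\ref{eq:eta}. The second
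line of Eq.~\ref{eq:elbo} does not involve the $U$-factor.

\textbf{Non-Gaussian Factors.}
The families used in \cite{yacoby} are Gaussian, and enlarging them changes neither
maximum. A factor without a density or without second moments has infinite divergence from
$p(U)$ and can be discarded. For any other factor, every term above except the entropy is
determined by the mean and covariance. Among densities with a given covariance, the
Gaussian has the largest entropy \cite[Thm.~8.6.5]{cover}.

\section{THEORY FOR PERSONALIZATION COLLAPSE}\label{apx:proofs}

\subsection{Proof That a Rank-One Update Improves the Mean-Field Bound}\label{apx:rankone}

\begin{proof}[Proof of Prop.~\ref{prop:rankone}]
We have $a(Z)\ge u\tp K_W^{-1}u>0$ and $\bar a:=\E\,a(Z)<\infty$, so $\log a(Z)$ is
integrable. Given any mean-field factor $\cN(\mu,V)$, put $s=u\tp V^{-1}u$ and
\begin{equation}\label{eq:update}
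V(Z):=V+\Big(\frac{\bar a}{a(Z)}-1\Big)\frac{uu\tp}{s}.
\end{equation}
The matrix $V^{-1/2}V(Z)V^{-1/2}$ has eigenvalue $\bar a/a(Z)$ along $V^{-1/2}u$ and is the
identity on the orthogonal complement. Hence $V(Z)\succ0$, and
\[
\log\det V(Z)-\log\det V=\log\frac{\bar a}{a(Z)},
\qquad
\tr\big(P(Z)\,(V(Z)-V)\big)=\frac{\bar a-a(Z)}{s}.
\]
The last expression has mean zero. By Eq.~\ref{eq:G}, replacing $\cN(\mu,V)$ with
$\cN(\mu,V(Z))$ therefore raises $\cL$ by exactly $\frac12(\log\bar a-\E\log a(Z))$. This
holds for every $(\mu,V)$, which proves Eq.~\ref{eq:lower}. Since $\log$ is strictly
concave, the gain is positive unless $a(Z)$ is almost surely constant.
\end{proof}

\subsection{Proof That One Direction Forces Collapse}\label{apx:collapse}

\begin{proof}[Proof of Thm.~\ref{thm:collapse}]
\textbf{Part 1 ($\Leftarrow$): A nomothetic kernel has no gap.}
If $S=0$ and $\sigma$ is constant, then $\zeta\equiv1$ and both channels are identically
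$1$, so \textbf{(b)} will follow from \textbf{(a)}. Moreover, $\psi_i$ and $\bar\omega_i$
do not depend on $Z$, so $G(\,\cdot\,,\,\cdot\,;\eta(Z))$ is the same function for every
$Z$. An average of its values cannot exceed its maximum, so $\GAP=0$.

\medskip\noindent
\textbf{Part 2 ($\Rightarrow$): A zero gap makes the kernel nomothetic.}
Choose a live point $m$ whose amplitude $\sigma(w^z_m)$ is largest among live points, and
write $w=w^z_m$. Let $u$ be the $m$-th column of $K_W$. Eq.~\ref{eq:psi} gives
$\psi_iu=K(\hat x_i,w_m)$, so
\begin{equation}\label{eq:a}
a(Z)=u\tp P(Z)u=K(w_m,w_m)+\sum_i\bar\omega_i\,K(\hat x_i,w_m)^2 .
\end{equation}
If $\GAP=0$, this function is almost surely constant by Prop.~\ref{prop:rankone}. It is
continuous by \textbf{(iii)} and \textbf{(iv)}, so by \textbf{(ii)} it is constant
everywhere. At $Z=(z,\dots,z)$, the sum in Eq.~\ref{eq:a} equals
\[
\big(\sigma(z)\,\zeta(z,w)\big)^2\cdot\sigma(w)^2\sum_i\bar\omega_i\,K^x(x_i,w^x_m)^2,
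\]
and the factor after the dot is positive because $m$ is live. The non-negative function
$\sigma(z)\zeta(z,w)$ is therefore constant, and equal to its value at $z=w$:
\begin{equation}\label{eq:key}
\sigma(z)\,\zeta(z,w)=\sigma(w)\qquad\text{for all }z\in\R^{D_z}.
\end{equation}
For every live $m'$, our choice of $m$ now gives
$\zeta(w^z_{m'},w)=\sigma(w)/\sigma(w^z_{m'})\ge1$. As $\rho<1$ away from the origin, this
means that $S\varphi(w^z_{m'})=S\varphi(w)$. Thus $S_d\,\varphi(w^z_{m'})_d$ is the same
for all live $m'$, and \textbf{(v)} forces $S_d=0$ for each $d$. Then $\zeta\equiv1$, and
Eq.~\ref{eq:key} says that $\sigma$ is constant.
\end{proof}

\subsection{Proof of the Exact Formula for the Gap}\label{apx:gap}

Nothing in this subsection is used above.

\begin{proof}[Proof of Thm.~\ref{thm:gap}]
Let $\lambda_1,\dots,\lambda_M>0$ be the eigenvalues of $P^{1/2}VP^{1/2}$. By
Eq.~\ref{eq:G},
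\[
\cA(h,P)-G(\mu,V;h,P)
=\tfrac12\big\|P^{1/2}(\mu-P^{-1}h)\big\|^2
+\tfrac12\sum_j\big(\lambda_j-1-\log\lambda_j\big).
\]
Since $\log\lambda\le\lambda-1$, with equality only at $\lambda=1$, we obtain
\begin{equation}\label{eq:max}
G(\mu,V;\eta)\le\cA(\eta),\quad\text{with equality exactly when }
\eta=(V^{-1}\mu,\,V^{-1}).
\end{equation}
A structured factor maximizes $G$ separately for each $Z$ and attains $\E\,\cA(\eta(Z))$.
Because $G$ is affine in $\eta$, a mean-field factor attains $G(\mu,V;\bar\eta)$, where
$\bar\eta=\E\,\eta(Z)$. The maximum of this is $\cA(\bar\eta)$, reached at some
$(\bar\mu,\bar V)$. Consequently,
\[
\GAP=\E\,\cA(\eta(Z))-\cA(\bar\eta)
=\E\big[\cA(\eta(Z))-G(\bar\mu,\bar V;\eta(Z))\big].
\]
By Eq.~\ref{eq:max}, the last integrand is non-negative and vanishes exactly when
$\eta(Z)=\bar\eta$. This proves \textbf{(b)} and the first equality in \textbf{(a)}.

Finally, expanding the definition of $B_{\cA}$ gives
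$\E\,B_{\cA}(\eta(Z),r)=\GAP+B_{\cA}(\bar\eta,r)$. By Eq.~\ref{eq:max}, $\cA$ is a maximum
of affine functions, so it is convex and $B_{\cA}\ge0$. The minimum over $r$ is therefore
$\GAP$, attained at $r=\bar\eta$.
\end{proof}

\end{document}
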